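# ON THE LIMITS OF LOWER BOUND NETWORK DESIGN GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract** Kubo and Kasugai allocate the cost of a network by replacing the network design game with a lower bound game defined by a linear program. We ask how closely such a game can follow the true costs of all coalitions. The program must have polynomial size and give nonnegative allocations, but may otherwise depend on the instance in any way. With $p$ customers, a factor $4\sqrt p$ is always attainable. For every $C\ge1$ and $0<\epsilon<1/2$ we construct directed networks with $n\le p^{O(C/\epsilon)}$ nodes on which no program of size $n^C$ attains the factor $p^{1/2-\epsilon}$. These networks have many commodities per customer. We also give networks in which almost every node is a customer with one commodity, and the factor $n^{1/4-\epsilon}$ requires size $\exp(n^{\epsilon/3})$. Both constructions use commodity-dependent routing costs. No complexity assumption is needed.

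## 1 Introduction

This paper concerns the accuracy of lower bound games for network design. In the network design game (NDG), customers share the fixed and routing costs of a network, and the core may be empty. Kubo and Kasugai [12] replaced the cost of each coalition by its Lagrangean lower bound and gave an allocation in the core of the resulting game. Like the game of Tamir [17], theirs is a linear production game in the sense of Owen [15]. One linear program therefore supplies a stable allocation for whichever set of customers subscribes. The allocation collects only the lower bound. Where this is poor, one may hope to repair the program with further variables and inequalities. We ask how far such repairs can go.

Polynomial gaps are known for the flow relaxation of directed Steiner tree [13] and for Lasserre relaxations of directed Steiner forest [6]. Hajiaghayi and Yun [10] show that every cost-independent formulation of directed Steiner tree of polynomial size has a polynomial gap, with an exponent that decreases as the size grows. These results concern a specified relaxation, or one that must serve many cost vectors. In our setting the costs are fixed, the program may be tailored to them, and only the coalition varies. The closest results are of two kinds. Pelleriti and Pokutta [16] prove exponential size bounds, at every constant factor, for the stable set problem on a fixed graph. A square root threshold is known for approximating general subadditive set functions [1], [2], but its lower bounds count functions with superpolynomial descriptions. They do not apply to a game given by a network, when the program may be larger than the network. We know of no earlier size bound for linear production games that approximate a given NDG.

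We show that, for programs of polynomial size with nonnegative allocations, the best worst-case factor over all coalitions is $\sqrt p$ up to a power of $\log p$. Here $p$ is the number of customers. This sharp form uses networks of quasipolynomial size, and networks of polynomial size give the exponent $1/2-\epsilon$. The upper bound is a small variation of known arguments. The contribution is the lower bound, which uses commodity-dependent routing costs and many commodities per customer. It holds on coalitions for which simple equal division would stably recover a constant fraction of the cost.

Section 2 defines lower bound games and proves a general bound on their size. Section 3 constructs the networks and determines the threshold. Section 4 proves an exponential size bound for customers with one commodity each. Section 5 discusses the scope of the results.

## 2 Problem Definition and Preliminaries

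An instance consists of a directed graph $G(N,A)$ with $n$ nodes, commodities $K\subseteq N\times N$, fixed costs $F_{ij}\ge0$ and routing costs $d^k_{ij}\ge0$. One unit of commodity $k$ must travel from $O(k)$ to $D(k)$, and we assume that a path exists. As in Case 1 of [12], a node pays for the commodities that it sends. Nodes that send something are *customers*. They form a set $P$ of size $p$, and the other nodes affect no coalition's cost. For $S\subseteq P$,

$$(1)\quad c(S)=\min_{Y\subseteq A}\Big\{\sum_{(i,j)\in Y}F_{ij}+\sum_{k:\,O(k)\in S}\mathrm{dist}^k_Y\Big\},$$

where $\mathrm{dist}^k_Y$ is the $d^k$-length of a shortest path from $O(k)$ to $D(k)$ in $Y$. The function $c$ is monotone and subadditive. We write $x(S)=\sum_{e\in S}x_e$ and take logarithms to base 2.

**Definition 1** *A lower bound game of size $R$ is a function $\bar c\le c$ of the form*

$$(2)\quad \bar c(S)=\max_{x\in X}x(S)\qquad\forall S\subseteq P,$$

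*where $X\subseteq\mathbb R_+^P$ is an affine image of a polyhedron described by $R$ inequalities and any number of equations. Its gap is the least $\rho$ such that $c(S)\le\rho\,\bar c(S)$ for all $S\subseteq P$.*

If the set $T$ subscribes, a maximizer for $T$ in (2) gives a core allocation of $(T;\bar c)$. It charges no coalition more than its true cost and collects $\bar c(T)$.

The main examples are linear production games

$$(3)\quad \bar c(S)=\min\Big\{g^\top\xi \;:\; B\xi\ge\sum_{e\in S}b_e,\ \xi\ge0\Big\}$$

with nonnegative requirement vectors $b_e$. By duality they have the form (2), with $X=\{(\pi^\top b_e)_{e\in P}:\pi\ge0,\ B^\top\pi\le g\}$. The size is the number of rows and columns of $B$.

The Lagrangean bound computed by formulas (11) and (12) of [12] equals the multicommodity flow bound with the constraints $f^k_{ij}\le y_{ij}$, by [8]. Writing flow conservation as lower bounds on net inflow at the nodes other than the origin puts it in the form (3), with size $O(n^4)$.

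Our customers will form a product $P=I\times Q$, where $Q$ is an alphabet of $q\ge2$ letters. A word $\tau\in Q^I$ determines the coalition $[\tau]=\{(i,\tau_i):i\in I\}$. For a random variable $H$ put $\|H\|_t=(\mathbb E|H|^t)^{1/t}$.

**Definition 2** *Let $t\ge2$ be even. A random word $\sigma$ is $(t,\Gamma)$-regular if its letters are uniform and pairwise independent, and*

$$(4)\quad \Big\|\sum_{i}g_i(\sigma_i)\Big\|_t\le\max\{\nu\sqrt\Gamma,\ \Gamma\}$$

*whenever the functions $g_i:Q\to[-2,2]$ have mean zero and $\sum_i\mathbb E g_i^2\le\nu^2$.*

A word with $t$-wise independent uniform letters is $(t,3t)$-regular. Indeed, the $t$-th moment of $H=\sum_i g_i(\sigma_i)$ is the same as under full independence. In that case $\mathbb E e^{\pm\theta H}\le e^{\theta^2\nu^2}$ for $0<\theta\le1/2$. Since $|H|^t\le(t/(e\theta))^te^{\theta|H|}$, the choice $\theta=\min\{1/2,\sqrt t/\nu\}$ gives $\|H\|_t\le\sqrt2\max\{2t,\nu\sqrt t\}$.

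The next lemma says that a small program cannot distinguish a uniformly random word from a regular family of cheap words. It uses the factorization method of Yannakakis [18]. Fawzi [7] also controls the factors by moment inequalities, and Pelleriti and Pokutta [16] use bounded independence for this purpose. The form below is suited to large alphabets and constant $t$.

**Lemma 1** *Let $\sigma$ be $(t,\Gamma)$-regular with $\Gamma\ge3t$, and suppose that $c([\sigma])\le\gamma$ always, where $\gamma>0$. If $\tau$ is uniform in $Q^I$, every lower bound game of size $R$ satisfies*

$$(5)\quad \mathbb E\,\bar c([\tau])\le4\gamma\Gamma\,(R+p+1)^{2/t}.$$

**Proof :** Take $\sigma$ and $\tau$ independent. Let $x^\tau\in X$ attain $\bar c([\tau])$, and put

$$(6)\quad M(\sigma,\tau)=1-\frac1\gamma\sum_i x^\tau_{(i,\tau_i)}\mathbf 1[\sigma_i=\tau_i].$$

Then $M\le1$, and

$$(7)\quad \gamma M=\big(\gamma-x^\tau([\sigma])\big)+\sum_{e\in P}\mathbf 1\big[e\in[\sigma]\big]\cdot x^\tau_e\,\mathbf 1\big[e\notin[\tau]\big].$$

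The inequality $x([\sigma])\le\gamma$ is valid on $X$. By Farkas' lemma, the first term of (7) is a nonnegative combination, with coefficients depending on $\sigma$, of the constant 1 and the $R$ slacks of a fixed preimage of $x^\tau$. Hence

$$M=\sum_jw_j\,a_j(\sigma)\,b_j(\tau)$$

with at most $R+p+1$ terms, where $w_j>0$, $a_j,b_j\ge0$ and $\mathbb Ea_j=\mathbb Eb_j=1$. Averaging $M\le1$ over one or both arguments gives $a_j,b_j\le1/w_j$ and $\sum_jw_j\le1$.

Let $Z=\sum_i(q\mathbf 1[\sigma_i=\tau_i]-1)$. Pairwise independence of the letters of $\sigma$ gives

$$(8)\quad \mathbb E[MZ]=-\frac{1-1/q}{\gamma}\,\mathbb E\,\bar c([\tau]).$$

Now fix one term and drop its index. For $s\in Q$ put

$$u_i(s)=q\,\mathbb E\big[a\mathbf 1[\sigma_i=s]\big]-1,\qquad v_i(s)=q\,\mathbb E\big[b\mathbf 1[\tau_i=s]\big]-1.$$

These functions are at least $-1$ and have mean zero for uniform $s$. Moreover $\mathbb E[abZ]=\sum_i\mathbb E_s[u_iv_i]$. Define $\psi(u)=u\min\{u,1\}$. For $u,v\ge-1$ we have $-uv\le\psi(u)+\psi(v)$: this is clear if $u,v\le1$, and if $u>1$ then $-uv\le u=\psi(u)$.

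Put $\Psi=\sum_i\mathbb E_s\psi(u_i)$, and let $g_i$ be $\min\{u_i,1\}$ minus its mean. Then $|g_i|\le2$, $\sum_i\mathbb Eg_i^2\le\Psi$, and $\Psi=\mathbb E[a\sum_ig_i(\sigma_i)]$. Since $\|a\|_{t/(t-1)}\le w^{-1/t}$, Hölder's inequality and (4) give

$$\Psi\le w^{-1/t}\max\{\sqrt{\Gamma\Psi},\Gamma\}.$$

Thus $\Psi\le\Gamma w^{-2/t}$. The same bound holds for the $v_i$, because $\tau$ is also $(t,\Gamma)$-regular. Therefore

$$-\mathbb E[MZ]\le2\Gamma\sum_jw_j^{1-2/t}\le2\Gamma(R+p+1)^{2/t}.$$

Comparison with (8) proves (5). ■

## 3 Gap of Lower Bound Network Design Game

We want a game in which the cost of a coalition is the number of Reed–Solomon words needed to cover it. Giving each word its own arc would make the network as large as the covering program. We instead arrange the coefficients of a word in a matrix, and let arcs represent restrictions of the matrix to small subspaces. A letter is recovered from two restrictions, as in the two-server retrieval scheme of Chor, Goldreich, Kushilevitz and Sudan [5]. Retrieval schemes are also used, in a different construction, in [10]. The main difficulty is to prevent a design from profitably mixing pieces of different matrices.

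Let $q=2^\ell$, and let $m$ be even with $2\le m\le q$. Let $\mathbb F$ be the field of order $2^{36}q^6$, and put

$$V=\mathbb F^m,\qquad \mu=m^2\log|\mathbb F|,\qquad Q=\{0,1\}^\ell.$$

Choose $I\subseteq\mathbb F$ with $|I|=\mu q$, and a map $\eta:\mathbb F\to Q$ whose fibres have equal size. For $i\in I$ let

$$y_i=(1,i,\dots,i^{m-1}),\qquad z_i=(1,i^m,\dots,i^{m(m-1)}).$$

Each of the $2^\mu$ matrices $W\in\mathbb F^{m\times m}$ defines a word by

$$(9)\quad \sigma(W)_i=\eta(z_i^\top Wy_i).$$

Here $z_i^\top Wy_i$ is the value at $i$ of the polynomial of degree less than $m^2$ whose coefficients are the entries of $W$. For uniform $W$, the letters are therefore uniform and $m^2$-wise independent. Let $\mathrm{cov}(S)$ be the least number of coalitions $[\sigma(W)]$ whose union contains $S$. The constant polynomials show that $\mathrm{cov}(S)\le q$.

The network has a customer node for every element of $P=I\times Q$. It has a destination node for every $(v,u,\omega,\omega')\in V\times V\times V^2\times V^2$. Every customer sends one commodity to every destination.

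A *switch* is an arc with its own two end nodes and zero routing costs. There are three layers of switches.

**Layer 0:** A switch $(v,b)$ for all $v,b\in V$, with fixed cost $1/|V|$.

**Layers 1 and 2:** In each layer, a switch $(U,a)$ for every subspace $U\subseteq V$ of dimension at most 4 and every linear map $a:U\to V$. Its fixed cost is the probability that four independent uniform vectors span $U$.

Connecting arcs of fixed cost zero lead from all customers to all switches of layer 0, from all switches of each layer to all switches of the next, and from layer 2 to all destinations.

Consider the commodity from $(i,s)$ to $(v,u,\omega,\omega')$. Write $\langle\cdot\rangle$ for linear span, and put $U=\langle v,u,\omega\rangle$ and $U'=\langle v,u+y_i,\omega'\rangle$. Its paths of routing cost zero are to be exactly those through switches $(v,b)$, $(U,a)$, $(U',a')$ such that

$$(10)\quad b=a(v),\qquad a(v)=a'(v),\qquad \eta\big(z_i^\top(a'(u+y_i)-a(u))\big)=s.$$

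Each condition involves only two consecutive switches. We can thus enforce them by giving this commodity routing cost $4q$ on the connecting arcs that violate a condition or enter a switch with the wrong vector or subspace, and zero on the others. Call the resulting game $\mathcal G(q,m)$.

**Lemma 2** *In $\mathcal G(q,m)$, every coalition satisfies $\frac14\mathrm{cov}(S)\le c(S)\le3\,\mathrm{cov}(S)$.*

**Proof :** For a matrix $W$, build all switches $(v,Wv)$ and $(U,W|_U)$, together with all connecting arcs. This costs 3 and serves $[\sigma(W)]$ at routing cost zero. The upper bound follows.

For the lower bound we may assume that $S\ne\emptyset$ and $\lambda=c(S)<q$. An optimal design then routes every commodity of $S$ at cost zero. Let $L_0(v)$ be the set of $b$ for which $(v,b)$ is built. Let $L(U)$ be the set of $a$ for which $(U,a)$ is built in layer 1 or 2. All probabilities below refer to independent uniform vectors. By the choice of fixed costs,

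$$\mathbb E|L_0(v)|\le\lambda,\qquad \mathbb E|L(\langle v,u,\omega\rangle)|\le\lambda.$$

Call $U$ *heavy* if $|L(U)|>32q$. Put $L'(U)=\emptyset$ for heavy $U$, and $L'(U)=L(U)$ otherwise. A random span is heavy with probability at most $1/32$.

We shall fix $v$ and recover one matrix from each $b\in L_0(v)$. Decoding from a fixed partial answer in this way follows the agreement tests of [11] and [3]. The argument has four steps.

*1. Choice of $v$.* Let $\kappa(v)$ be the probability, over $u,\omega,\omega'$, that some $a\in L'(\langle v,u,\omega\rangle)$ and $a'\in L'(\langle v,u,\omega'\rangle)$ agree at $v$ but not at $u$.

Generate $(v,u)$ as $(v_0,u_0)B$, with $(v_0,u_0)$ uniform and $B$ uniform in $GL_2(\mathbb F)$. The two spans do not depend on $B$. Fix $v_0,u_0,\omega,\omega'$ and a pair $a,a'$. If the two maps coincide on $\langle v_0,u_0\rangle$, they cannot differ at $u$. Otherwise they agree at $v$ only if the first column of $B$ lies in a certain proper subspace of $\mathbb F^2$. This has probability at most $1/|\mathbb F|$. Hence $\mathbb E\kappa(v)\le(32q)^2/|\mathbb F|$.

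By Markov's inequality, applied three times, we can fix $v$ such that

$$(11)\quad |L_0(v)|\le4\lambda,\qquad \Pr_{u,\omega}[\langle v,u,\omega\rangle\text{ is heavy}]\le\frac18,\qquad \kappa(v)\le2^{-24}q^{-4}.$$

For $b\in L_0(v)$ put $N_b(u,\omega)=\{a\in L'(\langle v,u,\omega\rangle):a(v)=b\}$. Steps 2 and 3 find a matrix $W_b$ such that

$$(12)\quad \Pr_{u,\omega}\big[a(u)\ne W_bu\text{ for some }a\in N_b(u,\omega)\big]\le\frac1{16q}.$$

Let $\Omega\subseteq V^3$ be the set of $(u,\omega)$ with $N_b(u,\omega)\ne\emptyset$, and let $\alpha$ be its density. If $\alpha\le1/(16q)$, any matrix satisfies (12). So assume $\alpha>1/(16q)$.

*2. The maps in $N_b$ nearly agree with one function.* For fixed $u$, let $\alpha_u=\Pr_\omega[(u,\omega)\in\Omega]$. Let $\kappa_u$ be the probability, over $\omega,\omega'$, that a member of $N_b(u,\omega)$ and a member of $N_b(u,\omega')$ differ at $u$. Then $\kappa_u\le\alpha_u^2$ and $\mathbb E\kappa_u\le\kappa(v)$.

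If $\alpha_u>0$, averaging gives an $\omega'$ with $(u,\omega')\in\Omega$ for which the probability of this event over $\omega$ is at most $\kappa_u/\alpha_u\le\sqrt{\kappa_u}$. Define $f(u)=a'(u)$ for any $a'\in N_b(u,\omega')$. If $\alpha_u=0$, put $f(u)=0$. By Jensen's inequality,

$$(13)\quad \beta:=\Pr_{u,\omega}\big[a(u)\ne f(u)\text{ for some }a\in N_b(u,\omega)\big]\le\sqrt{\kappa(v)}\le2^{-12}q^{-2}.$$

*3. The function $f$ is nearly linear.* Write the elements of $V^3$ as $(u_1,u_2,u_3)$. The set $N_b$ depends only on the span, so $\Omega$ is invariant under $GL_3(\mathbb F)$.

Index the additive characters of $V^3$ by matrices $\Xi\in\mathbb F^{m\times3}$. The Fourier coefficients of $\mathbf 1_\Omega$ are constant on each orbit $\{\Xi B:B\in GL_3(\mathbb F)\}$. In a nonzero orbit, the fraction of matrices with third column zero is at most $1/|\mathbb F|$, since the kernel of $\Xi$ is a proper subspace. The variance of $\Pr_{u_3}[\Omega\mid u_1,u_2]$ is the sum of the squared coefficients of the nonzero matrices with third column zero. By Parseval's identity it is at most $\alpha/|\mathbb F|$. The Cauchy–Schwarz inequality now gives, for every $D\subseteq V^2$,

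$$(14)\quad \alpha\Pr[D]\le\Pr\big[(u_1,u_2)\in D,\ (u_1,u_2,u_3)\in\Omega\big]+\sqrt{\alpha/|\mathbb F|}.$$

For nonzero $\theta\in\mathbb F$, let $D_\theta$ be the set of pairs with $f(u_1+\theta u_2)\ne f(u_1)+\theta f(u_2)$. If such a pair extends to a triple in $\Omega$, each map in the corresponding set $N_b$ differs from $f$ at one of $u_1$, $u_2$, $u_1+\theta u_2$. Each of these is the first vector of a fixed invertible transform of the triple. By (13), the probability on the right of (14) is at most $3\beta$. Therefore

$$(15)\quad \Pr[D_\theta]\le\frac{3\beta}{\alpha}+\frac1{\sqrt{\alpha|\mathbb F|}}\le\delta:=\frac1{64q}.$$

We use the linearity theorem of Blum, Luby and Rubinfeld [4]. If a map between finite abelian groups violates additivity on at most a fraction $\delta<1/6$ of the pairs, it differs from a homomorphism on at most a fraction $2\delta$ of the points. With $\theta=1$, this gives an additive map $W_b$ such that $\Pr[f(u)\ne W_b(u)]\le2\delta$.

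For any $\theta\ne0$, (15) then shows that $W_b(\theta u_2)=\theta W_b(u_2)$ for all but a fraction $7\delta<1/2$ of the $u_2$. The vectors satisfying this equation form a subgroup, so all vectors satisfy it. Thus $W_b$ is $\mathbb F$-linear. Finally $\beta+2\delta\le1/(16q)$, which proves (12).

*4. The matrices cover $S$.* Call $(u,\omega)$ *bad* if $\langle v,u,\omega\rangle$ is heavy or the event in (12) occurs for some $b\in L_0(v)$. By (11) and (12), the bad pairs have density at most $1/8+4q/(16q)<1/2$.

For a customer $(i,s)\in S$, we can therefore choose $u,\omega,\omega'$ so that neither $(u,\omega)$ nor $(u+y_i,\omega')$ is bad. The path of its commodity to $(v,u,\omega,\omega')$ supplies $b\in L_0(v)$, $a\in N_b(u,\omega)$ and $a'\in N_b(u+y_i,\omega')$ satisfying (10). Hence

$$s=\eta\big(z_i^\top(W_b(u+y_i)-W_bu)\big)=\sigma(W_b)_i.$$

So at most $4\lambda$ words cover $S$. ■

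The two lemmas give the main result.

**Theorem 1** *The game $\mathcal G(q,m)$ has $p=\mu q^2$ customers and $n\le p^{63m}$ nodes. Let $\bar c$ be any lower bound game of size $R$, and let $T=[\tau]$ for a uniform word $\tau$. With probability at least $1/2$, both of the following hold.*

*1. The lower bound satisfies*

$$(16)\quad \bar c(T)\le\frac{10^4\,m^3\sqrt{\log p}\;(R+p+1)^{2/m^2}}{\sqrt p}\;c(T).$$

*2. Dividing $c(T)/72$ equally among the members of $T$ charges no coalition more than its cost.*

**Proof :** Since $p>2^9$ and $p\ge q^2$, we have $|\mathbb F|\le p^7$ and $\mu\le7m^2\log p$. A pair $(U,a)$ is determined by four vectors and their images. Hence

$$n\le p+2|V|^2+4|V|^8+|V|^6\le|V|^9\le p^{63m}.$$

For fixed $W$, the number of positions at which $\tau$ agrees with $\sigma(W)$ is binomial with mean $\mu$. It reaches $6\mu$ with probability at most $(e/6)^{6\mu}\le2^{-6\mu}$. There are $2^\mu$ matrices, so with probability at least $3/4$ none has this much agreement. Lemma 2 then gives $c(S)\ge|S|/(24\mu)$ for all $S\subseteq T$, and in particular

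$$(17)\quad c(T)\ge q/24.$$

Since $c(T)\le3q$ and $|T|=\mu q$, the equal share in the second assertion is at most $1/(24\mu)$. That assertion follows.

Apply Lemma 1 to $\sigma(W)$ with $W$ uniform, $t=m^2$, $\Gamma=3m^2$ and $\gamma=3$. By Markov's inequality, with probability at least $3/4$,

$$\bar c(T)\le144\,m^2(R+p+1)^{2/m^2}.$$

Combine this with (17) and $q\ge\sqrt{p/(7m^2\log p)}$. As $144\cdot24\sqrt7<10^4$, we obtain (16). ■

**Corollary 1**

*1. For fixed $C\ge1$ and $0<\epsilon<1/2$, there are NDGs with arbitrarily large $p$ and $n\le p^{O(C/\epsilon)}$ in which every lower bound game of size at most $n^C$ has gap greater than $p^{1/2-\epsilon}$.*

*2. There is one family of NDGs with $n\le p^{O(\log p)}$ in which, for every fixed $C\ge1$, every lower bound game of size at most $n^C$ has gap $\Omega(\sqrt p/\log^{7/2}p)$.*

**Proof :** For $R\le n^C$ we have $(R+p+1)^{2/m^2}\le3p^{126C/m}$. For the first assertion, take the least even $m\ge252C/\epsilon$ and let $q$ grow. For the second, take $m=2\log q=\Theta(\log p)$, so that $p^{126C/m}$ is bounded in terms of $C$. ■

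We next show that the exponent $1/2$ cannot be raised. Approximation by the square root of an additive function is due to Goemans, Harvey, Iwata and Mirrokni [9], and was extended to subadditive functions in [1], [2]. We include the argument in order to put the approximation in the form (3).

**Proposition 1** *Every NDG with $p\ge2$ customers has a lower bound game of the form (3) with size $O(p^2\log p)$ and gap at most $4\sqrt p$.*

**Proof :** Customers of stand-alone cost zero affect no cost and may be discarded. Let $X^*=\{x\ge0:x(S)\le c(S)\ \forall S\}$. This set is compact and contains a positive vector. Let $w$ maximize $\sum_e\log w_e$ over the convex hull of $\{(x_e^2)_e:x\in X^*\}$. Then $w(S)\le c(S)^2$ for all $S$. First-order optimality gives $\sum_ex_e^2/w_e\le p$ for all $x\in X^*$.

For nonempty $S$, choose a nonempty $U\subseteq S$ minimizing $\theta=c(U)/w(U)$. By monotonicity, the vector equal to $\theta w$ on $S$ and zero elsewhere belongs to $X^*$. Thus $\theta^2w(S)\le p$, and

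$$c(U)\le\frac{\sqrt p\,w(U)}{\sqrt{w(S)}}\le2\sqrt p\,\big(\sqrt{w(S)}-\sqrt{w(S\setminus U)}\big).$$

Subadditivity and induction yield $\sqrt{w(S)}\le c(S)\le2\sqrt{p\,w(S)}$.

Let $\Lambda$ consist of the numbers $2^j\sqrt{w_e}$ for $e\in P$ and integers $0\le j\le\frac12\log p$. Define $\bar c(S)$ as the minimum of $\zeta$, over nonnegative variables, subject to

$$\zeta\ge\lambda\xi_\lambda+\frac1\lambda\sum_ew_e\xi_{\lambda e},\qquad \xi_\lambda+\xi_{\lambda e}\ge\mathbf 1[e\in S]\qquad\forall\lambda\in\Lambda,\ e\in P.$$

This program has the form (3) and the stated size. Its value is

$$\max_{\lambda\in\Lambda}\min\{\lambda,w(S)/\lambda\}\le\sqrt{w(S)}.$$

A member of $S$ with largest $w_e$ provides a $\lambda\in\Lambda$ with $\lambda\le\sqrt{w(S)}<2\lambda$. So $\bar c(S)\ge\frac12\sqrt{w(S)}$. ■

On larger networks, the rank bound of Pelleriti and Pokutta can replace Lemma 1, and it also covers semidefinite programs. We use the following case of [16, Main Theorem 1].

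Let the rows and columns of a matrix with entries in $[0,1]$ be labelled by bit strings. Suppose that the labels of a uniform row and of a uniform column are each $2d$-wise uniform, and that every column is a polynomial of degree at most $d$ in the row label. Take the polynomial of a uniform column, and evaluate it at that column's own label after flipping each bit independently with probability $(1-\theta^2)/2$, where $0<\theta<1$. If the expected value is at most $-1$, the positive semidefinite rank is at least $c_1\exp(c_2d(1-\theta)^{3/2})$, with absolute constants $c_1,c_2>0$.

**Proposition 2** *In Definition 1, allow a linear matrix inequality of order $R$ in place of the $R$ inequalities. Take $m=2\ell^3$, so that $n\le p^{O(\log^3p)}$. For every fixed $C$, every such lower bound game for $\mathcal G(q,m)$ with $R\le n^C$ has gap $\Omega(\sqrt p/\log^{7/2}p)$ as $q\to\infty$.*

**Proof :** Consider the matrix (6) with $\gamma=3$, rows labelled by $\sigma(W)$ and columns by $\tau$. By (7) and the factorization theorem [16, Theorem 2.4], its positive semidefinite rank is at most $R+p+1$. Its columns have degree at most $\ell$ in the bits of the row label.

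Take $d=m^2/2$ and $\theta=1-1/(2\ell)$. A letter survives the flips with probability at least $\theta^\ell\ge1/2$. The expected value in the cited theorem is therefore at most $1-\mathbb E\bar c([\tau])/6$. If $\mathbb E\bar c([\tau])\ge12$, then $\log(R+p+1)=\Omega(\ell^{9/2})$. This is impossible for large $q$, since $\log n=O(\ell^4)$.

Hence $\bar c([\tau])\le48$ with probability at least $3/4$. Together with (17), this gives gap $\Omega(q)$. Finally $q=\sqrt{p/\mu}$ and $\mu=O(\log^7p)$. ■

## 4 Gap of Two-Level Location Game

In $\mathcal G(q,m)$ the customers are a small part of the network. We now give an example in which almost all nodes are customers. The exponent is smaller, but the size bound is exponential.

Let $r$ be a large integer, and put $q=r^2$, $Q=\mathbb Z_q$ and $I=\{1,\dots,r\}^2$. Each customer $(i,j,s)\in I\times Q$ sends one commodity to a common destination. There are two layers of switches, each indexed by $\{1,\dots,r\}\times Q$. Every switch has fixed cost 1, and the layers are connected as before.

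Customer $(i,j,s)$ has routing cost zero exactly on the paths through $(i,a)$ in the first layer and $(j,a')$ in the second with $a+a'=s$. Its other connecting arcs have routing cost 3. They are never used in an optimal solution, because two additional switches cost less. This is a two-level uncapacitated location game with $p=r^4$ and $n=p+4r^3+1$.

**Theorem 2** *In this game, every lower bound game of size $R$ has gap*

$$\Omega\left(\frac{n^{1/4}}{\log n\,\log^2(R+n)}\right).$$

*In particular, for fixed $\epsilon>0$ and large $n$, gap at most $n^{1/4-\epsilon}$ requires $R\ge\exp(n^{\epsilon/3})$.*

**Proof :** Let $X_1,\dots,X_r,Y_1,\dots,Y_r$ be independent and uniform in $Q$, and put $\sigma_{ij}=X_i+Y_j$. These letters are uniform and pairwise independent, and $c([\sigma])\le2r$.

We claim that $\sigma$ is $(t,64t^2)$-regular for every even $t$. Fix $\nu$, and let $\phi<\infty$ be the supremum of the left side of (4) over all admissible families $(g_{ij})$. Each term $g_{ij}(X_i+Y_j)$ has conditional mean zero given all the $X$'s, and also given all the $Y$'s. Symmetrize first in $i$ and then in $j$, with independent uniform signs $\varepsilon_i,\varepsilon'_j$. Then apply to the signs Bonami's inequality $\|H\|_t\le(t-1)\|H\|_2$ for polynomials of degree two [14, Theorem 9.21]. Omitting the arguments, we get

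$$\Big\|\sum g_{ij}\Big\|_t^2\le16\Big\|\sum\varepsilon_i\varepsilon_j'g_{ij}\Big\|_t^2\le16t^2\Big\|\sum g_{ij}^2\Big\|_t.$$

The functions $(g_{ij}^2-\mathbb Eg_{ij}^2)/2$ again form an admissible family. Indeed, they have mean zero, lie in $[-2,2]$, and have second moments at most $\mathbb Eg_{ij}^4/4\le\mathbb Eg_{ij}^2$. Therefore $\phi^2\le16t^2(\nu^2+2\phi)$. This implies $\phi\le\max\{8t\nu,64t^2\}$, as claimed.

Lemma 1 with $t=2\lceil\log(R+p+1)\rceil$ now gives

$$(18)\quad \mathbb E\,\bar c([\tau])=O\big(r\log^2(R+n)\big).$$

To bound the true cost, fix a set of $J=\lfloor r^2/\log r\rfloor$ switches. Suppose that $l_i$ of them have first coordinate $i$ in the first layer, and $l'_j$ have first coordinate $j$ in the second. By the inequality of arithmetic and geometric means, this set serves $[\tau]$ at routing cost zero with probability at most

$$\prod_{i,j}\frac{l_il_j'}{q}\le\Big(\frac J{2r^2}\Big)^{2r^2}\le(2\log r)^{-2r^2}.$$

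There are at most $(2r^3)^J\le2^{4r^2}$ such sets. Hence $c([\tau])\ge r^2/\log r$ with probability tending to one. Markov's inequality applied to (18) completes the proof. ■

## 5 Concluding Remarks

Among programs of polynomial size with nonnegative allocations, the best worst-case gap for the NDG is $\sqrt p$ up to a power of $\log p$. No strengthening of the game of [12] that remains a linear production game of polynomial size can pass this threshold, even if it is chosen with full knowledge of the costs.

The comparison over all coalitions is essential. If only one coalition mattered, $X$ could consist of its best stable allocation, and size would be no obstacle. Nonnegativity of $X$ is used in (7). Proposition 1 is an existence statement, and we do not claim that its weights can be found in polynomial time.

Measured by the number of nodes, the best exponent for programs of polynomial size lies between $1/4$ and $1/2$, by Theorem 2 and Proposition 1. We have not determined it. We also do not know whether Corollary 1 remains true with one commodity per customer, or with routing costs that are the same for all commodities.
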